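# Tensor Completion with Arbitrary Control Outcomes: A Model-Free Comparison with Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a control outcome can make counterfactual imputations worse. The tensor completion method of Auerbach, Slawski, and Zhang places control outcomes beside the outcome of interest and completes the enlarged matrix using the nuclear norm. We compare the errors with and without the control outcomes, assuming neither low rank nor any relationship between outcomes. With $N$ Gaussian units, $T$ periods, $K$ outcomes, and one treated unit, control outcomes multiply the asymptotic mean squared error by at most $(N-T)/(N-TK)$, and this factor is attained. With one treated period and a balanced treated group of any size, they never increase the error, even when both methods are optimally tuned. With two treated periods this fails: a nearly noiseless copy of a missing outcome can increase the error by an unbounded factor. For every adoption pattern, however, tensor completion is within a constant factor of matrix completion with larger treated cohorts. For simultaneous adoption, we determine how fast that constant grows as the enlargement vanishes.

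## 1 Introduction

This paper asks how much harm a control outcome can do. The question arises from the work of Auerbach, Slawski, and Zhang [1], who impute the COVID-19 fatalities that would have occurred without a mandate. They stack fatalities with influenza deaths, temperature, and rainfall, unfold the resulting tensor along the unit dimension, and fill in the missing entries using a nuclear norm penalty. They close by noting that such a variable can be stacked, used as a covariate, or left out, and that the right choice depends on how the data were generated. Researchers seldom know this, so it matters what stacking can cost when the control outcomes are poorly chosen.

There is reason to expect a high cost. An irrelevant outcome measured on a large scale dominates the singular values of the enlarged matrix. Additional predictors cannot hurt the best linear predictor, but nuclear norm imputation does not converge to that predictor.

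Our main observation is that a different mechanism protects it. Nuclear norm imputation predicts as though the covariance matrix were its own square root. The resulting error is governed by a block of the inverse square root, and that block can only grow when columns are added.

The argument has two parts. Section 2 gives sharp comparisons for one treated unit and for one treated period. In the second case, the three choices above have the same ranking for every distribution. Section 3 shows that the exact comparison breaks down with many treated units and periods, and proves what replaces it. Section 4 discusses limitations, and all proofs are in the Appendix.

## 2 Tensor Completion with Arbitrary Control Outcomes

Athey *et al.* [2] brought nuclear norm completion to causal panels, and Choi and Yuan [3] obtained entrywise guarantees. Capponi and Stojnic [4] computed its exact worst-case error for a missing block of an approximately low-rank matrix with random singular vectors. These papers concern one outcome. Multiple outcomes have been pooled through synthetic controls [5, 6] and weighted principal components [7]. Closest to our question, Bordino, Berrett, and Klopp [8] determine how much pooling helps under a Tucker2 model, with a matching lower bound.

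The guarantees in [1, 5–8] assume that the outcomes share latent factors. In addition, Theorem 1 of [1] averages the error over all $K$ outcomes, so for the outcome of interest alone it gives the same rate as matrix completion. We know of no earlier comparison of the two errors that allows arbitrary control outcomes.

Several of our tools are known. The variational form of the nuclear norm, and its reading as prediction with a square root kernel, appear in [9, 10]. Inequality (3) below is a case of the operator Jensen inequality [11], and Friedland and Gaubert [12] proved the related fact that the nuclear norm is submodular in the set of columns. Our resolvent approximation uses the leave-one-out argument of [13].

### 2.1 Imputing with a matrix square root

Let $Y$ be the $N\times T$ matrix of untreated potential outcomes. Let $Z$ contain $K-1$ fully observed control outcomes side by side. The unfolded tensor $X=[Y,Z]$ has $m=TK$ columns and rows $x_i^\top$. Unit $i$ is treated, and hence missing, in a set $M_i$ of columns of $Y$. Tensor completion (TC) solves

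$$\min_\Theta\ \|X-\Theta\|_{\mathcal O,F}^2+\lambda\|\Theta\|_*, \tag{1}$$

where the first norm runs over the observed cells. Matrix completion (MC) solves the same problem for $Y$. By $\lambda=0$ we mean the completion of least nuclear norm. **We take $\lambda=0$ unless stated otherwise.** Theorem 2 gives a reason for this choice.

Subscripts $Y$, $Z$, and $M$ denote blocks. Let $P=P_M$ consist of the columns of the identity indexed by $M$. For $Q\succ0$, define

$$S_M=[(Q^{-1})_{MM}]^{-1},\quad L_M=Q^{-1}PS_M,\quad D_M=L_MS_M^{-1}L_M^\top,\quad G_M=Q^{-1}-D_M, \tag{2}$$

with $D_\emptyset=0$. If $x\sim\mathcal N(0,Q)$, then $L_M^\top x$ is the residual of $x_M$ given the other coordinates, and $S_M$ is its covariance. We use three standard facts about Schur complements.

- **(S1)** $G_M$ is the inverse of the block of $Q$ outside $M$, padded with zeros. Also, $x^\top G_Mx$ is the minimum of $y^\top Q^{-1}y$ over vectors $y$ that agree with $x$ outside $M$.
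- **(S2)** $S_M$ is increasing and homogeneous in $Q$, and $S_M\preceq L^\top QL$ whenever $P^\top L=I$. The matrix $PS_MP^\top=Q-QG_MQ$ increases with $M$.
- **(S3)** $(Q^{-1})_{YY}\succeq(Q_{YY})^{-1}$.

We also use that $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$ and $\operatorname{tr}A^2\le\operatorname{tr}B^2$.

**Lemma 1.** *Suppose the fully observed rows of $X$ have rank $m$. For every $\lambda\ge0$, problem (1) has a unique solution $\widehat\Theta$. Put $Q=(\widehat\Theta^\top\widehat\Theta)^{1/2}+\frac\lambda2I$. Then $Q\succ0$, the imputation error of unit $i$ is $L_{M_i}^\top x_i$, and*

$$\sum_iG_{M_i}x_ix_i^\top G_{M_i}=I-\Xi,\qquad \Xi\succeq0,\qquad Q\Xi=\tfrac\lambda2\Xi. \tag{4}$$

*In particular, $\Xi=0$ when $\lambda=0$.*

For intuition, suppose there are many units with second moment matrix $\Sigma$ and few missing cells. Then $Q$ is nearly proportional to $\Sigma^{1/2}$, for which the error has second moment $L_M^\top\Sigma L_M=[(\Sigma^{-1/2})_{MM}]^{-2}$. An integral representation together with (S3) gives

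$$\Sigma^{-1/2}=\frac2\pi\int_0^\infty(\Sigma+\eta^2I)^{-1}d\eta,\qquad (\Sigma^{-1/2})_{YY}\succeq(\Sigma_{YY})^{-1/2}. \tag{3}$$

This suggests that any control outcome helps. The argument ignores both sampling error and the effect of the imputations on $Q$. The next two subsections account for these in turn.

### 2.2 With one treated unit, control outcomes cost at most their degrees of freedom

We make three assumptions, in which $c>0$ is fixed and $T$, $K$, and $\Sigma$ may depend on $N$.

**(A1)** The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma\succeq cI$.

**(A2)** Only unit 1 is treated, in a set $M$ of fixed size, and $\Sigma_{tt}\le1/c$ for $t\in M$.

**(A3)** $N\to\infty$ and $TK\le(1-c)N$.

These assumptions allow any number of factors, serial correlation, and control outcomes on an arbitrarily large scale. For $\eta>0$, let $\kappa_\Sigma(\eta)$ be the positive root of

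$$\frac{\eta^2}{\kappa}+\frac{\mathrm{df}_\Sigma(\kappa)}N=1,\qquad \mathrm{df}_\Sigma(\kappa)=\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}, \tag{5}$$

and define

$$V(\Sigma)=\left\{\frac2\pi\int_0^\infty\big[(\Sigma+\kappa_\Sigma(\eta)I)^{-1}\big]_{MM}\,d\eta\right\}^{-1}.$$

**Theorem 1.** *Under (A1) through (A3), the error of tensor completion is $V(\Sigma)\xi_N+o_P(1)$, where $\xi_N$ converges in distribution to $\mathcal N(0,I)$. The analogous statement holds for matrix completion with $V(\Sigma_{YY})$. The asymptotic mean squared errors satisfy*

$$\operatorname{tr}V(\Sigma)^2\le\frac{N-T}{N-TK}\,\operatorname{tr}V(\Sigma_{YY})^2.$$

*For every admissible sequence of dimensions, some sequence of covariance matrices attains this bound asymptotically.*

The factor tends to one when $N\gg TK$. Asymptotically, it is also the price that least squares pays for $T(K-1)$ useless regressors [14].

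### 2.3 With one treated period, control outcomes cost nothing

We now treat a share $\theta\in(0,1)$ of the units and drop normality.

**(B)** The treated units share one missing set $M$. The treated and untreated groups have the same empirical second moment matrix $\Sigma\succ0$.

Let MSE denote the total squared imputation error per treated unit. Rotating rows within a group leaves (1) unchanged. Hence, after dividing $X$ and $\lambda$ by $\sqrt N$, we may replace the two groups by the blocks $\sqrt{1-\theta}\,\Sigma^{1/2}$ and $\sqrt\theta\,\Sigma^{1/2}$. This defines the MSE for every real $\theta\in(0,1)$.

The unique solution depends continuously on these blocks. The MSE under (B) is therefore also the almost sure limit, with $T$ and $K$ fixed, for i.i.d. rows with second moment $\Sigma$ and randomly assigned treatment.

We add a third method, COV, which minimizes $\|Y-ZB-\Theta\|^2_{\mathcal O,F}+\lambda\|\Theta\|_*$ over $B$ and $\Theta$ and imputes with $ZB+\Theta$. This is the covariate model (7) of [1], with each column of $Z$ used as a unit-level covariate.

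**Theorem 2.** *Assume (B) with $M=\{t\}$. Each of the three methods has its smallest MSE at $\lambda=0$, where*

$$\mathrm{MSE}^{\rm COV}\le\mathrm{MSE}^{\rm TC}\le\mathrm{MSE}^{\rm MC}.$$

*The second inequality is strict if column $t$ of $Y$ is not orthogonal to every column of $Z$. Moreover, $\mathrm{MSE}^{\rm TC}=(1-\theta)\tau^2/\theta$, where $\tau$ is the unique positive root of*

$$\psi_\Sigma(\tau):=\tau\big[(\Sigma+\tau^2e_te_t^\top)^{-1/2}\big]_{tt}=\sqrt\theta. \tag{6}$$

In this setting, the ranking does not depend on how the outcomes were generated. No tuning of matrix completion can beat untuned tensor completion.

## 3 A Reevaluation with Many Treated Units and Periods

One might expect the two preceding theorems to combine. Subsection 3.1 shows that they do not, and that the harm is nevertheless bounded once matrix completion is given a larger treated group. Subsection 3.2 extends this comparison to every adoption pattern.

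### 3.1 A valid control outcome can increase the error without bound

**Theorem 3.** *Assume (B).*

*(i) For every $\Sigma$, every $M$, and $0<\theta<\theta'<1$,*

$$\mathrm{MSE}^{\rm TC}(\theta)\le\frac{1-\theta}{\theta'-\theta}\,\mathrm{MSE}^{\rm MC}(\theta').$$

*(ii) For every $\theta'\in(0,1)$ there is $c>0$ with the following property. For each sufficiently small $\delta>0$, there is $\Sigma\succ0$ with $T=4$, $K=2$, and $|M|=2$ such that*

$$\mathrm{MSE}^{\rm TC}(\theta)\ge\frac c\delta\,\mathrm{MSE}^{\rm MC}(\theta')>0\qquad\text{for all }\theta\in[\theta'-\delta,\theta'].$$

Taking $\theta=\theta'$ in (ii) shows that the harm on a common design is unbounded at every treated share. Taking $\theta=\theta'-\delta$ shows that the order $1/(\theta'-\theta)$ in (i) is sharp.

The example involves no misspecification. Up to arbitrarily small noise, the enlarged matrix has rank two, and the control outcome is a multiple of one of the two missing outcomes.

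### 3.2 A comparison with larger cohorts holds for every adoption pattern

Let $\mathcal M$ be any family of nonempty sets of periods, such as those arising from staggered adoption. An assignment consists of disjoint cohorts $I_M$, $M\in\mathcal M$, and leaves the remaining units untreated. We consider two settings.

**(C1)** $X$ is any matrix of full column rank. There are two assignments $(I_M)$ and $(I'_M)$, positive numbers $\theta_M,\theta'_M$, and $\alpha>1$ such that

$$X_{I_M}^\top X_{I_M}\preceq\theta_MX^\top X,\qquad \alpha\theta_MY^\top Y\preceq Y_{I'_M}^\top Y_{I'_M}\preceq\theta'_MY^\top Y.$$

Let $E_M$ be the error matrix of tensor completion for cohort $I_M$ under the first assignment. Let $E'_M$ be that of any matrix completion solution for cohort $I'_M$ under the second.

**(C2)** For every $M\subseteq\{1,\dots,T\}$, a share $q^{|M|}(1-q)^{T-|M|}$ of the units has missing set $M$, where $0<q<1$. All these cohorts have second moment matrix $\Sigma\succ0$. Let $r_t(M)$ be the root mean squared error in period $t$ for units with missing set $M\cup\{t\}$. Put $\mathcal R(q)=\sum_t\mathbb E\,r_t(M)$, averaging over $M$ with these shares.

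Assumption (C1) is deterministic and allows adoption to depend on the outcomes. Assumption (C2) is the large-$N$ limit of independently missing cells, the counterpart of the sampling model in [1].

**Theorem 4.** *(i) Under (C1),*

$$\sum_{M}\sqrt{\theta_M}\,\|E_M\|_*\le\frac{2\sqrt2}{\alpha-1}\sum_M\sqrt{\theta'_M}\,\|E'_M\|_*.$$

*(ii) Under (C2), with $q'=q+(1-q)\sqrt q$,*

$$\mathcal R^{\rm TC}(q)\le\frac4{\sqrt{1-q}}\,\mathcal R^{\rm MC}(q').$$

To interpret (i), suppose the cohorts are balanced, so that $\theta_M=|I_M|/N$ and $\theta'_M=\alpha\theta_M$. Measure the error of a cohort by $\|E_M\|_*/\sqrt{|I_M|}$, the sum of the root mean squared errors along its principal axes. Averaged over treated units, the error of tensor completion is then at most $2\sqrt2\,\alpha/(\alpha-1)$ times that of matrix completion with cohorts $\alpha$ times as large. The constant involves no dimension, rank, or condition number.

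## 4 Discussion

A shared factor model explains why control outcomes can help a great deal. Our results show that it is not needed to limit the harm they do. Two risks remain. The first is the loss of degrees of freedom: at the dimensions used in [1], $N=50$, $T=8$, and $K=4$, the factor in Theorem 1 is $7/3$. The second is the interaction between treated periods in Theorem 3(ii).

The results have limits. They require fully observed control outcomes and more units than columns. Only Theorem 2 covers positive penalties, and Theorem 4 uses losses other than the MSE. We compare imputation errors, and we do not order the errors of every average across periods. In particular, nothing here confirms or contradicts the empirical findings of [1]. We leave open whether $q'$ in Theorem 4(ii) can be replaced by a constant multiple of $q$.

# Appendix

## A Proof of Lemma 1

The optimality conditions provide a multiplier $W$. It is a subgradient of the nuclear norm at $\widehat\Theta$, vanishes on the missing cells, and satisfies $X-\widehat\Theta=\frac\lambda2W$ on the observed cells. Write $|\widehat\Theta|=(\widehat\Theta^\top\widehat\Theta)^{1/2}$. Every subgradient satisfies

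$$\|W\|_{\rm op}\le1,\qquad W|\widehat\Theta|=\widehat\Theta,\qquad W^\top W|\widehat\Theta|=|\widehat\Theta|.$$

Hence $WQ$ equals $X$ on the observed cells and $\widehat\Theta$ on the missing cells. By the rank assumption, $Q\succ0$ and the fully observed rows of $W$ have rank $m$.

Row $i$ of $W$ vanishes on $M_i$, so it equals $G_{M_i}x_i$ by (S1). The error is $x_i-QG_{M_i}x_i=P_{M_i}L_{M_i}^\top x_i$, and (4) holds with $\Xi=I-W^\top W$.

By convexity, the same $W$ is a multiplier for every solution. The fully observed rows then determine $Q$, which proves uniqueness. ∎

## B Proof of Theorem 1

The proof has three parts: expansion of the objective, approximation of its Hessian, and comparison of the two methods.

**Part I: Expansion of the objective.** Put $x=x_1$ and

$$A=\frac1N\sum_{i\ge2}x_ix_i^\top,\quad R=(A+\eta^2I)^{-1},\quad \omega=\frac1{1+x^\top Rx/N},\quad \zeta=\|\Sigma^{1/2}A^{-1}\Sigma^{1/2}\|_{\rm op}.$$

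For an $m\times n$ standard Gaussian matrix with $n-m\ge4$ and $y\ge1$, the norm of the pseudoinverse exceeds $ey\sqrt n/(n-m+1)$ with probability at most $y^{-(n-m)}$ [15, Proposition 10.4]. By (A3), each moment of $\zeta$ is therefore bounded for large $N$. We also have

$$\Sigma\preceq\zeta A,\qquad \|R\|_{\rm op}\le\frac{1+\zeta/c}{1+\eta^2}. \tag{7}$$

The imputation error minimizes the convex function

$$J(u)=N\operatorname{tr}\Big\{\big(A+\tfrac1N(x-Pu)(x-Pu)^\top\big)^{1/2}-\big(A+\tfrac1Nxx^\top\big)^{1/2}\Big\}.$$

The identity $\pi(\sqrt a-\sqrt{a'})=\int_0^\infty\log\frac{a+\eta^2}{a'+\eta^2}\,d\eta$ and the matrix determinant lemma give

$$J(u)=\frac N\pi\int_0^\infty\log\Big(1+\frac{\omega b}N\Big)d\eta,\qquad b=-2u^\top P^\top Rx+u^\top R_{MM}u.$$

Fix $u$. Since $\|Rx\|\le\|A^{-1}x\|=O_P(\sqrt N)$, we have $\sup_\eta|b|=o_P(N)$. Since $x$ is independent of $A$ and $R\Sigma R\preceq\zeta R$, (7) gives $\int b^2d\eta=O_P(1)$. Linearizing the logarithm yields

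$$J(u)=-u^\top\xi_N+\frac12u^\top\Big(\frac2\pi\int_0^\infty\omega R_{MM}\,d\eta\Big)u+o_P(1), \tag{8}$$

where, by the Sherman–Morrison formula and (3),

$$\xi_N=\frac2\pi\int_0^\infty\omega P^\top Rx\,d\eta=\sqrt N\,P^\top(X^\top X)^{-1/2}x.$$

The matrix $X(X^\top X)^{-1/2}$ has orthonormal columns, and its law is invariant under left rotations. Thus $\xi_N/\sqrt N$ is distributed as $|M|$ coordinates of a uniform unit vector in $\mathbb R^N$, and $\xi_N\Rightarrow\mathcal N(0,I)$.

**Part II: Approximation of the Hessian.** Fix $\eta>0$. Let $B=\Sigma^{1/2}R\Sigma^{1/2}$, so that $\|B\|_{\rm op}\le\zeta$, and let $g_i=\Sigma^{-1/2}x_i$.

For a unit vector $a$, the squared gradient of $a^\top Ba$ with respect to $(g_i)_{i\ge2}$ is at most $4\zeta^3/N$. The Gaussian Poincaré inequality gives $\operatorname{Var}(a^\top Ba)=O(1/N)$ uniformly in $a$, and hence the same bound for $\operatorname{tr}B/N$. Conditional on $B$, the variable $g_1^\top Bg_1/N$ has mean $\operatorname{tr}B/N$ and variance at most $2\zeta^2/N$. Consequently $\omega-w\to0$ in $L^2$, where $w=(1+\mathbb E\operatorname{tr}B/N)^{-1}$ is bounded away from zero.

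Define

$$\widetilde B=\Big(\frac1N\sum_{i\ge1}g_ig_i^\top+\eta^2\Sigma^{-1}\Big)^{-1}=B-\frac\omega NBg_1g_1^\top B.$$

Then $\widetilde Bg_1=\omega Bg_1$. Exchangeability gives

$$I=\mathbb E[\omega Bg_1g_1^\top]+\eta^2(\mathbb E\widetilde B)\Sigma^{-1}=(\mathbb EB)(wI+\eta^2\Sigma^{-1})+o(1).$$

The remainder is small in operator norm, by Cauchy–Schwarz applied to each bilinear form. Put $\kappa'=\eta^2/w$. It follows that $w\,\mathbb EB=\Sigma(\Sigma+\kappa'I)^{-1}+o(1)$, and so

$$1=w+\frac wN\mathbb E\operatorname{tr}B=\frac{\eta^2}{\kappa'}+\frac{\mathrm{df}_\Sigma(\kappa')}N+o(1).$$

Both terms in (5) decrease in $\kappa$, and $\eta^2\le\kappa_\Sigma(\eta)\le\eta^2/c$. Hence $\kappa'-\kappa_\Sigma(\eta)\to0$. Since $\Sigma^{-1/2}P$ is bounded,

$$\omega R_{MM}-[(\Sigma+\kappa_\Sigma(\eta)I)^{-1}]_{MM}\to0\quad\text{in }L^1.$$

By (7) and dominated convergence, the Hessian in (8) is $V(\Sigma)^{-1}+o_P(1)$.

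The integrand defining $V(\Sigma)$ lies between $c(|M|+\eta^2)^{-1}I$ and $(c+\eta^2)^{-1}I$. We may therefore pass to subsequences along which $V(\Sigma)$ has a positive definite limit $V$. By the convexity lemma [16], if convex random functions equal $-u^\top\xi_N+\frac12u^\top V^{-1}u+o_P(1)$ for each $u$, with $\xi_N=O_P(1)$, then their minimizers equal $V\xi_N+o_P(1)$. This proves the expansion. The same proof applies to $Y$.

**Part III: Comparison.** Since $\mathrm{df}_\Sigma(\kappa)=m-\kappa\operatorname{tr}(\Sigma+\kappa I)^{-1}$, (S3) gives $\mathrm{df}_\Sigma\le\mathrm{df}_{\Sigma_{YY}}+m-T$. Also $\mathrm{df}_{\Sigma_{YY}}\le T$. With $\gamma^2=(N-T)/(N-m)$, we obtain

$$N-\mathrm{df}_\Sigma(\kappa)\ge\gamma^{-2}\{N-\mathrm{df}_{\Sigma_{YY}}(\kappa)\}.$$

Equation (5) reads $\eta^2=\kappa(1-\mathrm{df}_\Sigma(\kappa)/N)$, and the right side increases in $\kappa$. Thus $\kappa_\Sigma(\eta)\le\kappa_{\Sigma_{YY}}(\gamma\eta)$. Applying (S3) again,

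$$[(\Sigma+\kappa_\Sigma(\eta)I)^{-1}]_{MM}\succeq[(\Sigma_{YY}+\kappa_{\Sigma_{YY}}(\gamma\eta)I)^{-1}]_{MM}.$$

Integrating and inverting gives $V(\Sigma)\preceq\gamma V(\Sigma_{YY})$, which proves the bound.

For sharpness, take $\Sigma$ diagonal, with entries $1$ on $M$ and $N$ elsewhere. For fixed $\eta$, we have $\kappa_\Sigma(\eta)=\eta^2N/(N-m)+o(1)$. Hence $V(\Sigma)^2=\frac N{N-m}I+o(1)$, and likewise $V(\Sigma_{YY})^2=\frac N{N-T}I+o(1)$. ∎

## C Proofs of Theorems 2 and 3

Part I derives an equation for the error. Parts II and III prove Theorem 2, and Parts IV and V prove Theorem 3.

**Part I: An equation for the error.** Normalize as in Subsection 2.3 and put $p=1-\theta$. Take $Q$ from Lemma 1 and drop the subscript $M$ in (2). Define

$$\mathcal E=L^\top\Sigma L,\qquad \tau=(\theta\mathcal E/p)^{1/2},\qquad F=pQ^{-1}+\theta G.$$

Then $\mathrm{MSE}=\operatorname{tr}\mathcal E=(p/\theta)\operatorname{tr}\tau^2$. Equation (4) reads

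$$pQ^{-1}\Sigma Q^{-1}+\theta G\Sigma G=I-\Xi.$$

Since $GP=0$ and $Q^{-1}P=LS^{-1}$, its $MM$ block is

$$pS^{-1}\mathcal ES^{-1}=I-\Xi_{MM}. \tag{9}$$

Its left side equals $F\Sigma F+p\theta D\Sigma D$. Using (9) and $FP=pLS^{-1}$, we obtain

$$I-\Xi=F\Sigma F+\theta L(I-\Xi_{MM})L^\top=F(\Sigma+P\tau^2P^\top)F. \tag{10}$$

Direct multiplication shows that

$$H:=F^{-1}=Q+(\theta/p)PSP^\top.$$

When $\lambda=0$, (9) gives $\tau=\sqrt\theta\,S/p$. Together with (10), this yields

$$H=(\Sigma+P\tau^2P^\top)^{1/2},\qquad (H^{-1})_{MM}=\sqrt\theta\,\tau^{-1},\qquad \theta LL^\top\preceq I. \tag{11}$$

Consider the following function of a symmetric matrix:

$$f_\Sigma(\tau)=\operatorname{tr}(\Sigma+P\tau^2P^\top)^{1/2}-\sqrt\theta\operatorname{tr}\tau.$$

Its first term is the nuclear norm of $\Sigma^{1/2}$ stacked above $\tau P^\top$, so it is convex. By (11), its gradient $\frac12(\tau F_{MM}+F_{MM}\tau)-\sqrt\theta I$ vanishes at our $\tau$. Hence, when $\lambda=0$, $\tau$ minimizes $f_\Sigma$.

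**Part II: Ordering the three methods.** Let $M=\{t\}$. Then (11) gives (6). The function $\psi_\Sigma=f'_\Sigma+\sqrt\theta$ is nondecreasing, analytic, and nonconstant, so it is strictly increasing.

We first identify COV. Replacing $Y$ by $Y^\perp=Y-Z\Sigma_{ZZ}^{-1}\Sigma_{ZY}$ only shifts $B$. By (B), $Y^\perp$ is orthogonal to $Z$ within each group. The multiplier $W$ for matrix completion of $Y^\perp$ has rows $G_{M_i}y_i^\perp$, so it too is orthogonal to $Z$ within each group. It is therefore a multiplier for COV with $B=0$.

Any solution of COV then satisfies $WQ'+ZB=Y^\perp$ on the untreated rows for some $Q'$, and orthogonality forces $B=0$. Thus, for every $\lambda$, COV has the error of matrix completion with second moment matrix $\Sigma_{YY}-C_0$, where

$$C_\eta=\Sigma_{YZ}(\Sigma_{ZZ}+\eta^2I)^{-1}\Sigma_{ZY}.$$

Put $A_\eta=\Sigma_{YY}+\tau^2e_te_t^\top+\eta^2I$. By (3) and block inversion, the function $\psi$ of each method is

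$$\frac{2\tau}\pi\int_0^\infty[(A_\eta-C)^{-1}]_{tt}\,d\eta,$$

with $C=0$ for MC, $C=C_\eta$ for TC, and $C=C_0$ for COV. Since $0\preceq C_\eta\preceq C_0$, these functions are ordered, and their roots are ordered in reverse.

The TC integrand exceeds the MC integrand by at least $[A_\eta^{-1}C_\eta A_\eta^{-1}]_{tt}$. This is positive for large $\eta$ if $\Sigma_{ZY}e_t\ne0$, which gives strictness.

**Part III: A positive penalty does not help.** Let $M=\{t\}$ and $\lambda>0$. Put $\ell=\lambda/2$, $\xi=\Xi_{tt}$, and $b=\theta S/p$. By (9) and (10), $\xi<1$ and

$$\tau F_{tt}=\sqrt{\theta(1-\xi)},\qquad \Sigma+\tau^2e_te_t^\top=(1-\xi)H^2-H(\Xi-\xi I)H.$$

The map $A\mapsto(A^{-1/2})_{tt}$ is convex by (3). Differentiating (3) in an eigenbasis of $H$ shows that its derivative at $H^2$ in the direction $-HBH$ is

$$\Lambda(B)=\int_0^\infty[e^{-rH}Be^{-rH}]_{tt}\,dr.$$

The tangent plane at $(1-\xi)H^2$ therefore gives

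$$\psi_\Sigma(\tau)\ge\sqrt\theta+\tau(1-\xi)^{-3/2}\{\Lambda(\Xi)-\xi\Lambda(I)\}. \tag{12}$$

Here $\Lambda(I)=F_{tt}/2$. By (4), $\Xi$ is a sum of matrices $uu^\top$ with $Qu=\ell u$, that is, $(H-\ell I)u=bu_te_t$. Consider such a vector with $u_t\ne0$. If $\Pi_j$ projects onto the eigenspace of $H$ with eigenvalue $h_j\ge\ell$, then

$$(h_j-\ell)\Pi_ju=bu_t\Pi_je_t.$$

It follows that the numbers $\mu_j=e_t^\top\Pi_ju/u_t$ are nonnegative, and that $\mu_j=0$ if $h_j=\ell$. They sum to one. Since $Q\succeq\ell I$ implies $S\ge\ell$,

$$\sum_j\mu_jh_j=\ell+b\le S+b=1/F_{tt}.$$

Jensen's inequality now gives

$$\Lambda(uu^\top)=u_t^2\int_0^\infty\Big(\sum_j\mu_je^{-rh_j}\Big)^2dr\ge\frac{u_t^2F_{tt}}2.$$

The same lower bound is trivial when $u_t=0$. Summing shows that the term in braces in (12) is nonnegative. Thus $\psi_\Sigma(\tau)\ge\sqrt\theta$, and $\tau$ is at least the root of (6). The argument applies to any positive definite second moment matrix, so it covers all three methods. This proves Theorem 2.

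**Part IV: The upper bound.** Let $L'$ be the matrix $L$ of matrix completion at share $\theta'$, padded with zero rows for the control outcomes. Then $P^\top L'=I$ and $\operatorname{tr}L'^\top\Sigma L'=\mathrm{MSE}^{\rm MC}(\theta')$. By (11), $\theta'L'L'^\top\preceq I$.

Let $H$ and $\tau$ belong to tensor completion at share $\theta$. By (11) and (S2), $L'^\top HL'\succeq\tau/\sqrt\theta$. Therefore

$$\mathrm{MSE}^{\rm MC}(\theta')+\operatorname{tr}\tau^2=\|HL'\|_F^2\ge\theta'\|L'^\top HL'\|_F^2\ge\frac{\theta'}\theta\operatorname{tr}\tau^2.$$

Rearranging proves Theorem 3(i).

**Part V: The example.** Put $p'=1-\theta'$ and $\varrho=p'/\theta'$. Define the large real number $k$ by $\delta=\theta'p'/(2k^2)$. All constants below depend only on $\theta'$. Set

$$R_1=\begin{pmatrix}k^2&0\\0&1\end{pmatrix},\qquad R_0=R_1-\frac1k\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad A=[\,R_0,\ \sqrt\varrho R_1,\ e_2,\ 0,\ 0,\ 0\,].$$

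The first four columns of this $2\times8$ matrix belong to $Y$, and $M=\{3,4\}$. Let $\Sigma_0=A^\top A$ and $\Sigma=\Sigma_0+\epsilon I$. We choose $\epsilon>0$ last.

*Matrix completion.* Represent each group by the appropriate multiple of $A$ stacked above $\sqrt\epsilon I$. At $\epsilon=0$, with treated units first, the nonzero rows of $Y$ are

$$\begin{pmatrix}\sqrt{\theta'}R_0&?\\ \sqrt{p'}R_0&\sqrt{p'\varrho}\,R_1\end{pmatrix}.$$

The nuclear norm of a completion is at least the trace of this square matrix. Equality holds exactly when this matrix is symmetric positive semidefinite and the other rows vanish. Symmetry forces $?=\sqrt{p'}R_0$. This choice attains equality, since the Schur complement is $\sqrt{p'\varrho}\,(R_1-R_0)\succeq0$.

The solution at $\epsilon=0$ is thus unique, and the true block is $\sqrt{p'}R_1$. By continuity,

$$\lim_{\epsilon\to0}\mathrm{MSE}^{\rm MC}(\theta')=\varrho\|R_1-R_0\|_F^2=4\varrho/k^2. \tag{13}$$

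*Tensor completion.* Let $\Pi$ project onto the null space of $\Sigma_0$. Let $\nu$ be the smallest eigenvalue of $\Pi_{MM}$, with unit eigenvector $v$. Put

$$g=\sqrt\theta-\sqrt\nu,\qquad \beta=v^\top[(\Sigma_0^+)^{1/2}]_{MM}\,v,$$

where $\Sigma_0^+$ is the pseudoinverse.

Split the columns of the stacked matrix defining $f_{\Sigma_0}$ between the range and the null space of $\Sigma_0$. The nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks. Hence, for $\tau\succeq0$,

$$f_{\Sigma_0}(\tau)-f_{\Sigma_0}(0)\ge\|\tau P^\top\Pi\|_*-\sqrt\theta\operatorname{tr}\tau\ge-g\operatorname{tr}\tau.$$

With the same split, the triangle inequality and the concavity of $\operatorname{tr}(\cdot)^{1/2}$ on the range of $\Sigma_0$ give, for $y\ge0$,

$$f_{\Sigma_0}(yvv^\top)-f_{\Sigma_0}(0)\le-gy+\beta y^2/2.$$

Also $0\le f_\Sigma-f_{\Sigma_0}\le8\sqrt\epsilon$. If $g>0$, taking $y=g/\beta$ shows that the minimizer $\tau$ from Part I satisfies

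$$\operatorname{tr}\tau\ge\frac g{2\beta}-\frac{8\sqrt\epsilon}g. \tag{14}$$

It remains to estimate $g$ and $\beta$. Write $\Gamma=AA^\top=R_1(B+\varrho I)R_1$, where

$$B=R_1^{-1}(R_0^2+e_2e_2^\top)R_1^{-1}=\begin{pmatrix}1+O(k^{-3})&-k^{-1}+O(k^{-3})\\-k^{-1}+O(k^{-3})&2+O(k^{-1})\end{pmatrix}.$$

Then $\Pi_{MM}=I-\varrho(B+\varrho I)^{-1}$. Hence $v$ is the eigenvector for the smallest eigenvalue of $B$, which is $\mu=1-k^{-2}+O(k^{-3})$, and $v_2=O(1/k)$. We obtain

$$\nu=\frac\mu{\mu+\varrho}=\theta'-2\delta+O(k^{-3}).$$

Therefore $g\ge c_1k^{-2}$ throughout $\theta\in[\theta'-\delta,\theta']$, for some $c_1>0$.

Next, $(\Sigma_0^+)^{1/2}=A^\top\Gamma^{-3/2}A$ and $\Gamma^{-1}R_1v=R_1^{-1}v/(\mu+\varrho)$. Since $B\preceq3I$, we have $\Gamma^{1/2}\preceq\sqrt{3+\varrho}\,R_1$. Thus

$$\beta=\frac{\varrho\,v^\top R_1^{-1}\Gamma^{1/2}R_1^{-1}v}{(\mu+\varrho)^2}\le\frac{\sqrt{3+\varrho}}\varrho\,v^\top R_1^{-1}v=O(k^{-2}).$$

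For small $\epsilon$, (14) bounds $\operatorname{tr}\tau$ below by a positive constant. The same is then true of $\mathrm{MSE}^{\rm TC}(\theta)\ge p(\operatorname{tr}\tau)^2/(2\theta)$. Comparing with (13) proves Theorem 3(ii). ∎

## D Proof of Theorem 4

We compare both errors with the *deficit*, the amount by which completion lowers the nuclear norm of the true matrix.

**Part I: Control outcomes do not increase the deficit.** Recall that $\|\Theta\|_*=\inf_{Q\succ0}\frac12\operatorname{tr}(Q+Q^{-1}\Theta^\top\Theta)$ [9]. Suppose the rows with missing set $M$ have Gram matrix $\Sigma_M$, including $M=\emptyset$, and let $\Sigma=\sum_M\Sigma_M$. By (S1), the least nuclear norm of a completion is the infimum over $Q\succ0$ of

$$\Psi(Q)=\frac12\operatorname{tr}\Big(Q+Q^{-1}\Sigma-\sum_MD_M\Sigma_M\Big). \tag{15}$$

For probability weights $a=(a_M)$, write $\Psi_a$ for (15) with $\Sigma_M=a_M\Sigma$. Define $d_a(\Sigma)=\operatorname{tr}\Sigma^{1/2}-\inf\Psi_a$. We claim that

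$$d_a(\Sigma)\le d_a(\Sigma_{YY}). \tag{16}$$

Let $R=\Sigma^{1/2}$ and $R'=(\Sigma_{YY})^{1/2}$. Since $(R_{YY})^2\preceq\Sigma_{YY}$, we have $R_{YY}\preceq R'$. Let $h=(\sqrt{a_M})_M$, a unit column vector. Then $d_a(\Sigma)$ is the deficit of $h\otimes R$ when block $M$ has missing set $M$.

Let $\Delta$ be supported on these missing cells. Let $\Delta'$ be its submatrix formed by the columns indexed by $Y$ and the rows indexed by $Y$ within each block. Keeping only diagonal blocks and then using the triangle inequality gives

$$\begin{aligned}\|h\otimes R+\Delta\|_*-\operatorname{tr}R&\ge\|h\otimes R_{YY}+\Delta'\|_*-\operatorname{tr}R_{YY}\\&\ge\|h\otimes R'+\Delta'\|_*-\operatorname{tr}R'\\&\ge-d_a(\Sigma_{YY}).\end{aligned}$$

The first step uses that $\Delta$ vanishes on the columns of $Z$. The second uses $\|h\otimes(R'-R_{YY})\|_*=\operatorname{tr}(R'-R_{YY})$. Minimizing over $\Delta$ proves (16).

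**Part II: Arbitrary cohorts.** Assume (C1), and put $\Sigma=X^\top X$ and $\theta=\sum_M\theta_M$. The cohorts $I'_M$ are disjoint, so $\alpha\theta\le1$. Write $\Psi_1$ and $\Psi_\alpha$ for the weights $\theta_M$ and $\alpha\theta_M$, with the remaining weight on $\emptyset$. Put $d=d_\alpha(\Sigma)$.

Let $\widehat Y$ be the matrix completion under the second assignment, and let $U=Y(Y^\top Y)^{-1/2}$. By (C1) and $D_M\succeq0$, the objective (15) for this assignment is at most the function $\Psi_\alpha$ for $\Sigma_{YY}$. Also $\|U_{I'_M}\|_{\rm op}\le\sqrt{\theta'_M}$. Hence (16) gives

$$d\le d_\alpha(\Sigma_{YY})\le\|Y\|_*-\|\widehat Y\|_*\le\langle U,Y-\widehat Y\rangle\le\sum_M\sqrt{\theta'_M}\,\|E'_M\|_*. \tag{17}$$

Since $\theta<1$, Lemma 1 applies to tensor completion under the first assignment. Its matrix $Q$ satisfies $\Psi_1(Q)\le\Psi(Q)\le\|\widehat\Theta\|_*\le\|X\|_*$. Define

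$$u=\sum_M\theta_M\operatorname{tr}D_M\Sigma,\qquad C=\sum_M\theta_MP_MS_MP_M^\top\preceq\theta Q.$$

From $\|X\|_*-d\le\Psi_\alpha(Q)=\Psi_1(Q)-(\alpha-1)u/2$, we get $u\le2d/(\alpha-1)$.

To bound $\operatorname{tr}C$, put $\epsilon=(\alpha-1)/(1+\alpha\theta)$, so that $\alpha(1-\epsilon\theta)=1+\epsilon$. Let $Q'=Q-\epsilon C\succeq(1-\epsilon\theta)Q\succ0$. By (S2), $S_M(Q')\succeq(1-\epsilon\theta)S_M(Q)$. Therefore

$$Q'^{-1}-\alpha\sum_M\theta_MD_M(Q')\preceq Q'^{-1}-(1+\epsilon)Q'^{-1}CQ'^{-1}\preceq Q^{-1}-Q^{-1}CQ^{-1}.$$

For the last step, conjugate by $Q^{1/2}$ and diagonalize $Q^{-1/2}CQ^{-1/2}$. For each eigenvalue $z\in[0,1]$, the step reduces to the valid inequality $1-z-2\epsilon z\le(1-z)(1-\epsilon z)^2$.

It follows that $\Psi_\alpha(Q')\le\Psi_1(Q)-\frac\epsilon2\operatorname{tr}C$. Thus $\operatorname{tr}C\le2d/\epsilon\le4d/(\alpha-1)$.

Finally, $E_M=X_{I_M}L_M$ by Lemma 1, so

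$$\|E_M\|_*\le\|E_MS_M^{-1/2}\|_F\,\|S_M^{1/2}\|_F\le(\theta_M\operatorname{tr}D_M\Sigma)^{1/2}(\operatorname{tr}S_M)^{1/2}.$$

By Cauchy–Schwarz,

$$\sum_M\sqrt{\theta_M}\,\|E_M\|_*\le\sqrt{u\operatorname{tr}C}\le\frac{2\sqrt2}{\alpha-1}\,d.$$

Together with (17), this proves (i).

**Part III: Independently missing cells.** Assume (C2), divide $X$ by $\sqrt N$, and let $Q$ belong to tensor completion at rate $q$. Subscripts on $\mathbb E$, $\Psi$, and $d$ now indicate the missingness rate. Let $\sigma_t(M)$ be the conditional variance, under $\mathcal N(0,Q)$, of coordinate $t$ given the coordinates outside $M\cup\{t\}$.

For $t\notin M$, $(G_Mx)_t$ is the corresponding residual divided by $\sigma_t(M)$. The $(t,t)$ entry of (4) is therefore $(1-q)\mathbb E_q[r_t^2/\sigma_t^2]=1$. The function $\sigma_t$ increases with $M$, and a set drawn at rate $q$ is the intersection of two independent sets drawn at rate $\sqrt q$. Hence

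$$\sqrt{1-q}\;\mathbb E_qr_t\le(\mathbb E_q\sigma_t^2)^{1/2}\le\mathbb E_{\sqrt q}\,\sigma_t. \tag{18}$$

Draw $M$ and $M'$ independently at rates $q$ and $\sqrt q$, so that $M\cup M'$ has rate $q'$. By (S1) and (S2),

$$G_MP_{M'}S_{M'}P_{M'}^\top G_M\preceq G_M(Q-QG_{M\cup M'}Q)G_M=G_M-G_{M\cup M'}.$$

Take the trace against $\Sigma$ and average. Using $\mathbb E_qG_M\Sigma G_M=I$ and $\Psi_q(Q)\le\operatorname{tr}\Sigma^{1/2}$, we obtain

$$\sqrt q\sum_t\mathbb E_{\sqrt q}\,\sigma_t=\mathbb E\operatorname{tr}S_{M'}\le2\{\Psi_q(Q)-\Psi_{q'}(Q)\}\le2d_{q'}(\Sigma). \tag{19}$$

As in (17), $d_{q'}(\Sigma)\le\langle U,Y-\widehat Y\rangle$, where $\widehat Y$ is the matrix completion at rate $q'$. In a cohort of share $a_M$, each column of $U$ has norm $\sqrt{a_M}$, and the error in column $t\in M$ has norm $\sqrt{a_M}\,r_t^{\rm MC}(M)$. Thus $d_{q'}(\Sigma)\le q'\mathcal R^{\rm MC}(q')$. Combining this with (18), (19), and $q'\le2\sqrt q$ proves (ii). ∎
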